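# A Midpoint Proof for Distributed Adaptive SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutkosky and Busa-Fekete showed that any online learner with a second-order regret bound can be parallelized by feeding it variance-reduced gradients. Their method has a nearly optimal statistical rate, linear speedup, constant memory and logarithmically many communication rounds, and it does not need the smoothness constant. We give a simpler proof. The standard argument splits the gradient estimate at the minimizer and applies cocoercivity to the pieces. We instead move the iterate and the anchor in opposite directions. Their midpoint stays fixed, so a single descent step bounds the whole estimate. The resulting convergence proof uses no cocoercivity, no sample gradients at the minimizer and no concentration inequality.

## 1 Setup

Let $W\subseteq\mathbb R^d$ be convex, and let $\mathcal D$ be a distribution over convex functions with $L$-Lipschitz gradients, where $L>0$. The task is to solve

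$$\min_{w\in W}F(w),\qquad F(w)=\mathbb E_{f\sim\mathcal D}[f(w)],$$

using $N$ independent samples and $m$ machines. We write $w_\star\in W$ for a minimizer and $\Delta(w)=F(w)-F(w_\star)$ for the suboptimality.

Cutkosky and Busa-Fekete [4] proved that their algorithm SVRG OL reaches expected suboptimality $\tilde O(1/\sqrt N)$ in time $\tilde O(N/m)$, space $O(1)$ and $\tilde O(1)$ communication rounds, whenever $m<\sqrt N$. This is their Theorem 2, and it rests on the explicit convergence bound in their Theorem 1. We prove both for the same algorithm and the same class of learners. Our constants are smaller, and our rate saves the square root of a logarithm.

Two conventions are implicit in [4], and we keep them.

- The losses are convex and smooth on all of $\mathbb R^d$, with $F$ finite. This is used in the proof of Lemma 2 of [4].
- The point $w_\star$ satisfies $\nabla F(w_\star)=0$, so $\Delta\ge0$ on $\mathbb R^d$. This is used in the proofs of Lemma 3 and Proposition 4 of [4]. Appendix B shows that both theorems are false without it, and gives the bound that holds in its absence.

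Thus $F$ is convex and $L$-smooth, and $\nabla F=\mathbb E[\nabla f]$. We use smoothness only through the descent inequality, for $f$ and for $F$:

$$f(x+z)\le f(x)+\nabla f(x)\cdot z+\tfrac L2\|z\|^2. \tag{1}$$

## 2 Prior Work

The core of an SVRG analysis is a bound on the second moment of its gradient estimate. The standard proof, due to Johnson and Zhang [9], has four steps. It establishes cocoercivity by subtracting from each loss its tangent at $w_\star$. It averages that inequality to cancel the linear terms. It splits the estimate by inserting $\nabla f(w_\star)$. Finally, it recognizes one piece as a centered random vector and removes the centering. This is the route taken in [4], and it remains the route in recent expositions such as [10].

The shortest proof of the black-box theorem that we know is the original one, which is assembled from nine lemmas and propositions (Table 1). Later analyses of adaptive SVRG [5, 14] concern particular AdaGrad-type updates with a full-gradient oracle, rather than arbitrary learners with sampled anchor gradients.

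Our contribution is Lemma 1, which replaces the four steps by one. Its closest precedent is the inequality

$$\|\nabla f(w)-\nabla f(v)\|^2\le4L\left[f(w)+f(v)-2f\left(\tfrac{w+v}2\right)\right],$$

which Nesterov [12, Theorem 2.1.5] derives from cocoercivity. We do not use that inequality. Bounding the gradient of a function that is bounded below by taking a descent step is classical; see, for example, [15]. What we have not found elsewhere is the choice of a function for which this one step controls the entire SVRG estimate.

The remaining ideas are inherited. The combination of online-to-batch conversion [3], averaged anchors and a self-bounding inequality is that of [4]. Doubling epochs appear in [1]. Controlling a sampled anchor gradient by its second moment is standard [7, 8].

**Table 1.** Ingredients of the two convergence proofs.

| Task | Proof in [4] | This paper |
|---|---|---|
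| Bound the estimate | Cocoercivity, averaging, splitting at $w_\star$, centering (Lemmas 2 and 3, Proposition 4) | One descent step |
| Pass from regret to suboptimality | Propositions 1 and 5–8 | The same idea, in three displays |
| Control the batch error | Vector concentration (Lemma 1), a union bound, a failure event | The variance of a sample mean |

Section 3 recalls the algorithm and Section 4 proves the midpoint lemma. Sections 5 and 6 deduce the two theorems. The convergence and complexity bounds do not depend on the appendices.

## 3 Overview of Approach

An online learner $\mathcal A$ outputs a point $w_t\in W$ and then receives a vector $g_t$. We assume the regret guarantee

$$\sum_{t=1}^Tg_t\cdot(w_t-w_\star)\le\psi\sqrt{\sum_{t=1}^T\|g_t\|^2},\qquad\psi=\psi(w_\star). \tag{2}$$

For instance, AdaGrad with a scalar step size has $\psi=\sqrt2D$ on a domain of diameter $D$ [6].

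Divide $\{1,\dots,T\}$ into consecutive epochs $I_1,\dots,I_K$ of lengths $T_1,\dots,T_K$, and fix a batch size $\hat N$.

**Algorithm 1 (SVRG OL [4]).** Take $w_1$ from $\mathcal A$ and set $v_1=w_1$. For $k=1,\dots,K$:

1. Average the gradients of $\hat N$ fresh samples at the anchor $v_k$. Call the result $\nabla\hat F(v_k)$.
2. For each $t\in I_k$, draw a fresh $f_t\sim\mathcal D$, send $g_t=\nabla f_t(w_t)-\nabla f_t(v_k)+\nabla\hat F(v_k)$ to $\mathcal A$, and receive $w_{t+1}$.
3. Set $v_{k+1}=\frac1{T_k}\sum_{t\in I_k}w_t$.

The output is $\overline w=\frac1T\sum_{t=1}^Tw_t$.

For $t\in I_k$ we write $g_t=h_t+b_t$, where

$$h_t=\nabla f_t(w_t)-\nabla f_t(v_k)+\nabla F(v_k),\qquad b_t=\nabla\hat F(v_k)-\nabla F(v_k).$$

The proof rests on three observations.

1. The estimate $h_t$ is the exact gradient, at $z=0$, of the $3L$-smooth function
$$z\mapsto f_t(w_t+z)+f_t(v_k-z)+F(v_k+z).$$
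2. The midpoint of $w_t+z$ and $v_k-z$ does not depend on $z$. Convexity therefore bounds this function from below, which bounds its gradient.
3. The gradients are then controlled by the total suboptimality, and (2) controls the total suboptimality by the gradients.

## 4 Variance Reduction by Midpoints

**Lemma 1.** *Fix $w,v\in\mathbb R^d$, draw $f\sim\mathcal D$, and let $h=\nabla f(w)-\nabla f(v)+\nabla F(v)$. Then*

$$\mathbb E\|h\|^2\le6L\,[\Delta(w)+2\Delta(v)].$$

*Proof.* Put $z=h/(3L)$. Convexity of $f$ and minimality of $w_\star$, followed by (1), give

$$
\begin{aligned}
2f\left(\tfrac{w+v}2\right)+F(w_\star)
&\le f(w-z)+f(v+z)+F(v-z)\\
&\le f(w)+f(v)+F(v)-h\cdot z+\tfrac{3L}2\|z\|^2\\
&=f(w)+f(v)+F(v)-\frac{\|h\|^2}{6L}.
\end{aligned}
$$

The left side has expectation $2F(\frac{w+v}2)+F(w_\star)\ge3F(w_\star)$. The right side has expectation $F(w)+2F(v)-\mathbb E\|h\|^2/(6L)$. ∎

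The step $z$ depends on the sample, but the midpoint does not. This is why we can take the expectation of the lower bound directly.

## 5 SVRG with Online Learning

As in [4], we take $\mathbb E\Delta(w_t)$ to be finite. This is automatic if $W$ is bounded. It is also automatic if (2) holds for all input sequences: sending $g_t=\lambda(w_t-w_\star)$ and then zeros, with $\lambda\to\infty$, shows that $\|w_t-w_\star\|\le\psi$.

**Theorem 1.** *Let $\mathcal A$ satisfy (2), and let $T_k\le\rho T_{k-1}$ for $2\le k\le K$. Put*

$$B=\sum_{t=1}^T\mathbb E\big[\|b_t\|\,\|w_t-w_\star\|\big],\qquad V=\sum_{t=1}^T\mathbb E\|b_t\|^2.$$

*Then*

$$\mathbb E\Delta(\overline w)\le\frac{12(1+2\rho)L\psi^2+2B+\psi\sqrt{24LT_1\mathbb E\Delta(v_1)+2V}}{T}. \tag{3}$$

*Suppose also that $W$ has diameter $D$, that $\hat N\ge T^2$, and that $\mathbb E\|\nabla f(w)-\nabla F(w)\|^2\le G^2$ on $W$, as holds for $G$-Lipschitz losses. Then*

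$$\mathbb E\Delta(\overline w)\le\frac{12(1+2\rho)L\psi^2+2GD+\psi\sqrt{24LT_1\mathbb E\Delta(v_1)}}{T}+\frac{\sqrt2\,\psi G}{T^{3/2}}. \tag{4}$$

*Proof.* We may assume that $B$ and $V$ are finite. Let $S=\sum_t\mathbb E\Delta(w_t)$. Convexity gives $\mathbb E\Delta(\overline w)\le S/T$, and also $T_k\Delta(v_k)\le\rho\sum_{t\in I_{k-1}}\Delta(w_t)$ for $k\ge2$.

For $t\in I_k$, the points $w_t$ and $v_k$ are determined before $f_t$ is drawn, so Lemma 1 applies conditionally to $h_t$. Since $\|g_t\|^2\le2\|h_t\|^2+2\|b_t\|^2$,

$$\sum_t\mathbb E\|g_t\|^2\le12LS+24L\big(T_1\mathbb E\Delta(v_1)+\rho S\big)+2V=aS+C, \tag{5}$$

where $a=12(1+2\rho)L$ and $C=24LT_1\mathbb E\Delta(v_1)+2V$.

The conditional mean of $g_t-b_t=h_t$ is $\nabla F(w_t)$. Hence convexity, (2), Jensen's inequality and (5) give

$$S\le\mathbb E\sum_t(g_t-b_t)\cdot(w_t-w_\star)\le\psi\sqrt{aS+C}+B.$$

Let $x=S-2B-a\psi^2$. If $x>0$, then $S>B$ and

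$$x^2\le xS\le(S-B)^2-a\psi^2S\le\psi^2C.$$

So $x\le\psi\sqrt C$ in every case, which proves (3).

Given $v_k$, the error $b_t$ is an average of $\hat N$ independent centered vectors. Under the additional hypotheses, $\mathbb E\|b_t\|^2\le G^2/\hat N\le G^2/T^2$. Thus $B\le GD$ and $V\le G^2/T$, and (4) follows. ∎

In our notation, the first bound in Theorem 1 of [4] has numerator

$$32(1+\rho)L\psi^2+2B+\psi\sqrt{32LT_1\mathbb E\Delta(v_1)+8V},$$

so (3) implies it term by term. For $T\ge2$, (4) likewise implies their second bound, reading its unspecified constant $\sigma$ as $G$. It also improves their rate $O(\sqrt{\log(KT)}/T)$ to $O(1/T)$. The smaller constants come from solving the quadratic more tightly, not from Lemma 1.

Theorem 1 of [4] also quotes a tail estimate for $b_t$ as a step toward its rate. The proof above does not need this estimate. For completeness, we prove it in Appendix A.

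## 6 Statistical and Computational Complexity

We count costs as in [4]. A sample gradient, a vector operation and an update of $\mathcal A$ each take constant time. A vector and the state of $\mathcal A$ each take constant space. Problem parameters and $T_1$ are treated as constants.

**Theorem 2.** *Let $\mathcal A$ satisfy (2), let $W$ have diameter $D$, and assume the variance bound of Theorem 1. Take $T_k=2T_{k-1}$ and $\hat N=\Theta(T^2)$, so that Algorithm 1 uses $N=K\hat N+T$ samples. On $m<\sqrt N$ machines it achieves*

$$\mathbb E\Delta(\overline w)=O\left(\sqrt{\frac{\log N}{N}}\right)$$

*in time $\tilde O(N/m)$, with space $O(1)$ per machine and $O(\log N)$ communication rounds.*

*Proof.* Since $T=T_1(2^K-1)$, we have $K=O(\log N)$. Also $N=\Theta(KT^2)$. The estimate $\mathbb E\|b_t\|^2\le G^2/\hat N$ gives $B=O(1)$ and $V=O(1/T)$, and (1) gives $\Delta(v_1)\le LD^2/2$. So (3), with $\rho=2$, bounds the error by $O(1/T)=O(\sqrt{K/N})$.

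In each epoch, one machine broadcasts the anchor. Every machine streams at most $\lceil\hat N/m\rceil$ samples and returns the sum of their gradients. The first machine accumulates these $m$ sums and runs the inner loop. This takes $O(K)$ rounds overall, and each machine stores only a constant number of vectors besides the state of $\mathcal A$. The total time is

$$O\big(K(\hat N/m+m)+T\big)=\tilde O(N/m),$$

because $m<\sqrt N<N/m$ and $T=O(\sqrt N)$. ∎

## 7 Conclusion

The SVRG estimate is the gradient of a smooth function that convexity at a midpoint bounds from below. One descent step on that function supplies all the variance reduction needed in the theorems of Cutkosky and Busa-Fekete. The rest follows from the regret guarantee and the variance of a sample mean.

## A The Auxiliary Tail Estimate

Theorem 1 of [4] quotes the following statement with $\delta=1/T$.

**Lemma 2.** *If the losses are $G$-Lipschitz, then with probability at least $1-\delta$,*

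$$\max_t\|b_t\|\le G\sqrt{\frac{1+2\log(K/\delta)}{\hat N}}.$$

The tail inequality in the proof given in [4] actually yields the radius $G(1+\sqrt{2\log(K/\delta)})/\sqrt{\hat N}$, which is larger by a factor of up to $\sqrt2$. That version is immediate. Given the anchor, $\mathbb E\|b_t\|\le G/\sqrt{\hat N}$, and changing one sample changes $\|b_t\|$ by at most $2G/\hat N$. By the bounded differences inequality [11], $\|b_t\|$ exceeds its mean by $s$ with probability at most $e^{-\hat Ns^2/(2G^2)}$. A union bound over the epochs finishes the argument.

To recover the constant as printed, we use a scalar comparison of Pinelis [13, Theorem 2.1 and Corollary 2.6]. If $\xi$ has mean zero and takes values in an interval of length $2$, and $Z$ is standard normal, then

$$\mathbb E|y+\xi|^q\le\mathbb E|y+Z|^q\qquad(y\in\mathbb R,\ q\ge5). \tag{6}$$

*Proof of Lemma 2.* Condition on an anchor and scale so that $G=1$. The batch gradients are then $n=\hat N$ independent copies $X_i$ of a vector $X$ with $\|X\|\le1$ and mean $\mu$. Let $Y=\sum_i(X_i-\mu)$. We claim that

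$$\mathbb E\|Y\|^{2p}\le(2p-1)!!\,n^p\qquad(p=1,2,\dots). \tag{7}$$

For $p=1$, this is additivity of variance. For $p=2$, expanding gives $\mathbb E\|Y\|^4\le n\mathbb E\|X-\mu\|^4+3n(n-1)$, and $\mathbb E\|X-\mu\|^4\le(1+\|\mu\|)^2(1-\|\mu\|^2)\le3$.

For $p\ge3$, let $P_j(y)=\mathbb E(y+\sqrt jZ)^{2p}$. This is a polynomial in $y^2$ with nonnegative coefficients, so it is convex and increasing in $y^2$. Given a vector $u$, write $u-\mu=re$ with $r\ge0$ and $\|e\|=1$. Let $\varepsilon$ be a random sign with $\mathbb E[\varepsilon\mid X]=e\cdot X$. Then $\|re+X\|^2\le\mathbb E[(r+\varepsilon)^2\mid X]$, and $r+\varepsilon$ has mean $e\cdot u$. Jensen's inequality and (6) give

$$\mathbb EP_j(\|u+X-\mu\|)\le\mathbb EP_j(r+\varepsilon)\le P_{j+1}(e\cdot u)\le P_{j+1}(\|u\|).$$

Applying this to each summand in turn gives $\mathbb EP_0(\|Y\|)\le P_n(0)$, which is (7).

For $s\in[2p-1,2p+1]$, Markov's inequality now gives

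$$\Pr(\|Y\|^2>ns)\le M(s):=(2p-1)!!\,s^{-p}.$$

The function $\log M$ is continuous on $[1,\infty)$ and vanishes at $1$. On each of these intervals it is convex and falls by $p\log\frac{2p+1}{2p-1}\ge1$. Hence $\log M(s)\le(1-s)/2$ at the odd integers, and by convexity for all $s\ge1$. Take $s=1+2\log(K/\delta)$ and sum the failure probabilities over the $K$ epochs. ∎

## B Minimizers on the Boundary

A nonzero gradient at the solution is a known obstacle for AdaGrad [2; 14, Section 6]. The following example shows that the theorems of [4] also require $\nabla F(w_\star)=0$.

Let $W=[0,1]$, and let every loss be $f(w)=w$. Then $w_\star=0$ and $b_t=0$. Let $u_t$ be the iterates of AdaGrad on $W$, and let $\mathcal A$ play

$$w_t=(1-t^{-2/3})u_t+t^{-2/3}.$$

Since $\sum_t|w_t-u_t|^2\le\sum_tt^{-4/3}\le4$, the Cauchy–Schwarz inequality shows that $\mathcal A$ satisfies (2) on every input sequence, with $\psi=\sqrt2+2$. Yet $\Delta(\overline w)\ge T^{-2/3}$. With $T_k=2^{k-1}$ and $\hat N=2T^2$, both theorems would give $\tilde O(1/T)$.

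The midpoint argument gives the required correction.

**Proposition 1.** *If $w_\star$ is only assumed to minimize $F$ over $W$, then (3) holds with $V=\sum_t\mathbb E\|b_t+\nabla F(w_\star)\|^2$.*

*Proof.* Put $c=\nabla F(w_\star)$. The losses $f(w)-c\cdot(w-w_\star)$ have a mean that is globally minimized at $w_\star$, and their SVRG estimate is $h-c$. Their suboptimality is at most $\Delta$ on $W$, because $c\cdot(w-w_\star)\ge0$ there. Lemma 1 therefore gives $\mathbb E\|h-c\|^2\le6L[\Delta(w)+2\Delta(v)]$ for $w,v\in W$. Writing $g_t=(h_t-c)+(b_t+c)$ yields (5) with the new $V$, and the rest of the proof of (3) is unchanged. ∎
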